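# Influence Maximization from Final Active Sets Needs Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization from samples asks for a good seed set in an unknown network, given logged cascades. In the independent cascade model, polynomially many cascades give a constant approximation when activation times are recorded. Chen, Sun, Zhang and Zhang (2021) asked what can be done when a cascade reveals only its seeds and its final active set. We show that the guarantee is then impossible. With $n^C$ final sets, no algorithm achieves a ratio above $8n^{-1/(64C)}$ on all $n$-node networks, for any integer $C\le(\log\log n)^{1/3}$. This holds even if the network is acyclic, its edge set is known, and all nodes are seeded independently with equal probability. We also show that $n^{O(\log n)}$ final sets give a constant approximation on every acyclic network, with no knowledge of its edges. The algorithm passes a lower confidence bound for each edge to a standard approximation oracle. On acyclic networks the sample complexity is therefore superpolynomial and at most quasi-polynomial.

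## 1. Introduction

Influence maximization is the problem of choosing $k$ seed nodes that start the largest expected cascade in a network (Kempe et al., 2003). Its classical algorithms take the edge probabilities as input. In *influence maximization from samples* (IMS), the input is instead a log of earlier cascades.

The known IMS guarantees for general independent cascade networks depend on timing information (see Appendix A for related work). Both Chen et al. (2021) and Liu et al. (2025) estimate edge probabilities from the nodes that become active in the first diffusion step.

Such information is often missing. For example, a survey taken after a campaign shows who adopted a product, but not in what order. Chen et al. (2021) accordingly left open the IMS problem in which only the final active set is observed.

The difficulty is that a final set mixes the direct effect of a seed with the effects of everything it activates. Yet there are reasons to expect a positive answer. Every node is observed, and every node is sometimes a seed, so one can try to measure the downstream effects and subtract them. Moreover, the hard coverage instances of Balkanski et al. (2017b) become easy once the covered nodes are revealed (Chen et al., 2020). We study two questions:

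*(1) Do polynomially many final active sets suffice for a constant approximation? (2) If they do not, how many are enough?*

Our contributions are as follows.

**Impossibility Result:** The answer to the first question is no. A constant approximation needs more than $n^{\lfloor(\log\log n)^{1/3}\rfloor}$ samples, and any polynomial number of samples loses a polynomial factor in spread. The bound is information-theoretic and holds on acyclic networks. It also holds for every seed distribution over feasible sets, so no choice of sampling distribution within the budget avoids it.

**Algorithm Design:** For the second question we give `FinalSet-LCB`, an algorithm for acyclic networks. It computes edge-level lower confidence bounds (LCBs) by convex programming and calls an influence maximization oracle once. It needs neither the edge set nor a topological order, and it allows arbitrary edge probabilities.

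**Theoretical Analysis:** We prove that $n^{O(\log n)}$ samples suffice for this algorithm. Both bounds concern how much error accumulates when downstream effects are subtracted. A determinant argument limits the growth to a quasi-polynomial factor. A recursive construction based on progression-free sets shows that superpolynomial growth does occur.

## 2. Problem Setting

Throughout, $\log$ has base 2, $S+u$ means $S\cup\{u\}$, and $w(B)=\sum_{u\in B}w_u$ for a vector $w$ indexed by nodes.

### 2.1 The Independent Cascade Model

**Network.** A network has a node set $V$ with $|V|=n\ge2$ and probabilities $p_{uv}\in[0,1]$, where $p_{vv}=0$. Its edges are the pairs with $p_{uv}>0$. It is *acyclic* if these edges contain no directed cycle.

**Cascade.** The live-edge graph $L$ contains each $(u,v)$ independently with probability $p_{uv}$. The *final active set* $\Phi_L(S)$ consists of the nodes reachable from the seed set $S$ in $L$, including $S$.

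**Spread.** The spread $\sigma(S)=\mathbb E|\Phi_L(S)|$ is monotone and submodular (Kempe et al., 2003). For a budget $k\ge1$, let $\mathrm{OPT}=\max_{|T|\le k}\sigma(T)$.

### 2.2 Offline Data and Performance Metric

**Dataset.** The learner receives $t$ independent pairs $(S_i,B_i)$. Here $S_i$ is drawn from a seed distribution $\mathcal D$, and $B_i=\Phi_{L_i}(S_i)$ for a fresh live-edge graph $L_i$.

**Approximation ratio and oracle.** The learner returns a set $\hat T$ with $|\hat T|\le k$. Its ratio is $\mathbb E\sigma(\hat T)/\mathrm{OPT}$, where the expectation covers the data and the learner's randomness. An $\alpha$-approximation oracle takes a fully specified network and returns a feasible set whose spread in that network is at least $\alpha$ times the optimum.

### 2.3 Conditions on the Seed Distribution

We use the conditions under which Chen et al. (2021) solve IMS with timestamps.

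**Condition 1 (Seed coverage).** Each node $u$ is a seed independently, with an unknown probability $q_u\in[\gamma,1-\gamma]$.

**Condition 2 (Seed budget).** The seed probabilities satisfy $\sum_u q_u\le\beta k$.

**Remark 1 (Intuition of Conditions 1 and 2).** Condition 1 ensures that every node is seen both as a seed and as a non-seed. It does not make every edge learnable, since some nodes may be active in almost every sample. Condition 2 lets the learner reach a constant fraction of those nodes by reusing a logged seed set. The regime of interest is $\gamma\ge1/\mathrm{poly}(n)$ and $\beta=O(1)$.

## 3. `FinalSet-LCB` Algorithm and Theoretical Analysis

We first present the algorithm and its guarantee, and then the lower bound.

Fix a node $v$. A vector $w\ge0$ with $w_v=0$ represents the incoming probabilities $1-e^{-w_u}$. We score it by the convex loss
$$
\hat\ell_v(w)=\operatorname*{avg}_{i:\,v\in S_i}\Big(w(B_i)+e^{-w(B_i)}\Big)-\operatorname*{avg}_{i:\,v\notin S_i}\mathbb I\{v\in B_i\}\,w(B_i),
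$$
where an empty average is zero. For an accuracy $\varepsilon\in(0,1/2)$, set
$$
\Gamma=n^{4\log n+4},\qquad \zeta=\Big(\frac{\varepsilon\gamma^2}{32n^6\Gamma}\Big)^2,\qquad \Lambda=\ln\frac1\zeta,\qquad \mathcal W_v=\{w\in[0,\Lambda]^V:w_v=0\}.
$$

> **Algorithm 1: `FinalSet-LCB`**
>
> 1. **Input:** samples $(S_i,B_i)_{i=1}^t$, budget $k$, parameters $\gamma,\beta,\varepsilon$, and an $\alpha$-approximation oracle.
> 2. For each $v$, let $\mathcal C_v=\{w\in\mathcal W_v:\hat\ell_v(w)\le\min_{\mathcal W_v}\hat\ell_v+3\zeta\}$.
> 3. For each pair $(u,v)$, compute the LCB $\underline p_{uv}=1-\exp(-\min_{w\in\mathcal C_v}w_u)$.
> 4. Let $T_1$ be the oracle's output on the network $\underline p$.
> 5. Let $T_2$ be a uniformly random subset of $S_1$ of size $\min(k,|S_1|)$.
> 6. **Return** $T_1$ with probability $1/(1+\alpha(1+\beta))$, and $T_2$ otherwise.

Giving per-edge LCBs to an approximation oracle follows Liu et al. (2025). Mixing its answer with a logged seed set follows Chen et al. (2020, 2021).

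**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose the network is acyclic, Conditions 1 and 2 hold, and*
$$
t\ge C_0\,\zeta^{-4}\ln(2/\varepsilon)=n^{O(\log n)}(\varepsilon\gamma)^{-O(1)}.
$$
*Then Algorithm 1 satisfies*
$$
\mathbb E\sigma(\hat T)\ge(1-2\varepsilon)\,\frac{\alpha}{1+\alpha(1+\beta)}\,\mathrm{OPT}.
$$

*Proof Idea.* There are three steps. (1) Every $w\in\mathcal C_v$ predicts the activation of $v$ accurately, also after two more seeds are added. (2) A determinant bound converts this into a bound on $p_{uv}-\underline p_{uv}$, weighted by the probability that the edge is needed. (3) Hence any influence missing from the LCB network is, up to a small error, supplied by a random logged seed set. Appendix B gives the details. ∎

**Remark 2 (Discussion of Theorem 1).** For $\beta=1$ and $\alpha$ close to $1-1/e$, the ratio approaches $0.279$. The algorithm solves $O(n^2)$ convex programs. Some edges may be unidentifiable, and their LCBs may be far too small. The analysis shows that such edges are almost never needed.

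**Lower bound result.** Our main theorem shows that the sample size in Theorem 1 cannot be made polynomial by any algorithm.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and all integers $1\le C\le(\log\log n)^{1/3}$. Let $k=\lfloor n^{1/(16C)}\rfloor$. Let $\mathcal D$ be either a product distribution with $\mathbb E|S|\le n^{1/4}$, or any distribution on sets of size at most $n^{1/4}$.*

*There is a finite family of acyclic $n$-node networks with a common edge set such that every algorithm using at most $n^C$ samples satisfies*
$$
\mathbb E\sigma(\hat T)\le 8\,n^{-1/(64C)}\,\mathrm{OPT}
$$
*on some member of the family. The algorithm may know $\mathcal D$ and the family, and its running time is unrestricted.*

*Proof Idea.* We connect a small deterministic graph to many target nodes. Final sets reveal the weights of these connections only through their sums over the descendants of the seeds. We construct a signed perturbation of the weights whose sum nearly vanishes for every set of at most $r=2C$ seeds, although $k$ source nodes carry total weight one.

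The sources can be cancelled by placing new nodes beneath them. However, the new nodes can also be seeded, so they must be cancelled in turn. We control this process by induction on $r$. The construction for $r-1$ seeds handles all seed sets except those that lie inside a single copy of it. A progression-free set then cancels the remaining contributions of $N$ copies together. This uses $N^{1+o(1)}$ terms, each about $N$ times lighter than before. Repeating the step reduces the weights much faster than it enlarges the graph. Appendix C gives the details. ∎

**Remark 3 (Discussion of Theorem 2).** The hard networks have no hidden nodes and no restriction on which nodes may be seeded. Since $k\le n^{1/4}$, the theorem covers every distribution on feasible seed sets, including one chosen by the learner before the network is fixed.

## 4. Application: The Value of Timestamps

Take $q_u=k/n$ for all $u$. Conditions 1 and 2 then hold with $\gamma=1/n$ and $\beta=1$. Theorem 2 with $C=\lfloor(\log\log n)^{1/3}\rfloor$ gives the following answer to the question of Chen et al. (2021).

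**Corollary 1.** *Under Conditions 1 and 2 with $\gamma=1/n$ and $\beta=1$, every algorithm that uses at most $n^{\lfloor(\log\log n)^{1/3}\rfloor}$ final active sets has worst-case ratio $o(1)$.*

Table 1 compares the two kinds of data.

**Table 1.** Samples for a constant ratio under Conditions 1 and 2, with $\gamma=1/n$ and $\beta=1$.

| Observation besides the seeds | Networks | Samples | Reference |
|---|---|---|---|
| Active set after one step | all | $\mathrm{poly}(n)$ suffice | Chen et al. (2021) |
| Final active set | acyclic, hence also all | more than $n^{\lfloor(\log\log n)^{1/3}\rfloor}$ needed | Corollary 1 |
| Final active set | acyclic | $n^{O(\log n)}$ suffice | Theorem 1 |

## 5. Conclusion and Future Directions

Without timestamps, no constant approximation is possible from polynomially many independent cascades. On acyclic networks, quasi-polynomially many are enough. Two quantitative questions remain. The first is the exact exponent for acyclic networks, which we place between $(\log\log n)^{1/3}$ and $O(\log n)$. The second is whether a quasi-polynomial upper bound also holds when the network has cycles.

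---

# Appendix

- Appendix A reviews related work.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves three auxiliary lemmas.

## A. Extended Related Works

### A.1 Optimization from Samples

Balkanski et al. (2017b) proved that coverage functions cannot be maximized within a constant factor from polynomially many sampled values. They hide one good part among many bad parts that agree with it on small sets. We use this outer scheme, with a pair of functions obtained by approximate inclusion–exclusion (Linial and Nisan, 1990).

Their bound requires the covered elements to be unobserved. Chen et al. (2020) obtained a constant ratio for coverage when those elements are observed and the seeds are negatively correlated. In our problem every auxiliary node is observed and can be seeded. The masks of Appendix C overcome this obstacle.

### A.2 Learning and Maximizing Influence

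Chen et al. (2021) is the closest work. It solves IMS from first-step activations and raises the final-set problem in its conclusion. Liu et al. (2025) reduce the sample size for first-step data by using pessimistic estimates. Weighting each parameter's error by a triggering probability goes back to Wang and Chen (2017).

Without timestamps, Amin et al. (2014) learn trees, and Narasimhan et al. (2015) show that influence functions are PAC learnable with polynomially many samples. The latter guarantee concerns seed sets drawn from the training distribution, so it is consistent with Theorem 2. Balkanski et al. (2017a) obtain a constant ratio from cascade sizes in stochastic block models.

### A.3 Growth in Gaussian Elimination

Lemma 9 uses the determinant argument behind the quasi-polynomial growth bounds of Wilkinson (1961) and Foster (1997). Shah and Urschel (2026) attain quasi-polynomial growth for rook pivoting by recursively embedding a matrix in a larger one with smaller entries. Our masks exhibit a related phenomenon for tensors of every order, where the triangular factor must be the reachability matrix of a graph. Lemma 5 uses the spheres of Behrend (1946). The use of progression-free sets to isolate diagonal tensors is familiar from Coppersmith and Winograd (1990).

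## B. Proof for the Upper Bound Result

Let $g_v(B)=\prod_{u\in B}(1-p_{uv})$. In this appendix, a random pair $(S,L)$ consists of a fresh seed set and live-edge graph, independent of the dataset.

### B.1 The Confidence Sets

**Lemma 1.** *With probability at least $1-\varepsilon$ over the dataset, $\underline p_{uv}\le p_{uv}$ for all $u,v$, and*
$$
\mathbb E\,\big|e^{-w(B)}-g_v(B)\big|\le4\sqrt\zeta\quad\text{for all }v\text{ and }w\in\mathcal C_v,\text{ where }B=\Phi_L(S+v).\tag{1}
$$

*Proof.* **Population loss.** Fix sets $S\subseteq B$. By acyclicity, $\Phi_L(S)=B$ exactly when every node of $B\setminus S$ has a live edge from $B$ and no node outside $B$ has one. Thus
$$
\Pr[\Phi_L(S)=B]=\prod_{x\in B\setminus S}(1-g_x(B))\prod_{x\notin B}g_x(B).
$$
For $v\in B\setminus S$, this gives
$$
\Pr[\Phi_L(S)=B]=(1-g_v(B))\Pr[\Phi_L(S+v)=B].
$$
Under $\mathcal D$, the other seeds are independent of whether $v$ is a seed. Replacing both averages in $\hat\ell_v$ by their conditional means therefore gives
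$$
\ell_v(w)=\mathbb E\big[e^{-w(B)}+g_v(B)\,w(B)\big],\qquad B=\Phi_L(S+v).
$$

Put $\psi(y,g)=y-g+g\ln(g/y)$, with $0\ln0=0$. Then
$$
\ell_v(w)=\ell_v^*+\mathbb E\,\psi\big(e^{-w(B)},g_v(B)\big)
$$
for a constant $\ell_v^*$ independent of $w$. As a function of $g\in[0,1]$, $\psi$ has value and derivative zero at $g=y$, and second derivative $1/g\ge1$. Hence $\psi(y,g)\ge(y-g)^2/2$.

Let $w^\circ_u=\min\{-\ln(1-p_{uv}),\Lambda\}$. If no coordinate in $B$ is truncated, then $\psi=0$ at $w^\circ$. Otherwise $g_v(B)\le e^{-w^\circ(B)}\le\zeta$, so $\psi\le\zeta$. Thus $\ell_v(w^\circ)\le\ell_v^*+\zeta$.

**Concentration.** By a Chernoff bound, all $2n$ averages have at least $\gamma t/2$ terms, except with probability $2ne^{-\gamma t/8}$. Given which samples seed $v$, each of its two averages has i.i.d. terms in $[0,n\Lambda]$. Each term is 1-Lipschitz in $w$ for the $\ell_1$ norm.

Apply Hoeffding's inequality with deviation $\zeta/4$ on a grid of spacing $\zeta/(8n)$. It gives $\sup_{\mathcal W_v}|\hat\ell_v-\ell_v|\le\zeta$ for all $v$, except with additional probability
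$$
4n(1+8n\Lambda/\zeta)^n\exp\!\Big(-\frac{\gamma t\zeta^2}{16n^2\Lambda^2}\Big).
$$
We have $\zeta\le\gamma/n^3$ and $1/\zeta\ge\Lambda^3/6$. So the prefactor is $e^{O(n\Lambda)}$, and the exponential factor is at most $\exp(-C_0n\Lambda\ln(2/\varepsilon)/96)$. For large $C_0$, the total failure probability is at most $\varepsilon$.

**Conclusion.** On this event, $\hat\ell_v(w^\circ)\le\ell_v^*+2\zeta$ and $\min\hat\ell_v\ge\ell_v^*-\zeta$. Hence $w^\circ\in\mathcal C_v$, which gives $\underline p_{uv}\le p_{uv}$. Every $w\in\mathcal C_v$ satisfies
$$
\ell_v(w)\le\hat\ell_v(w^\circ)+4\zeta\le\ell_v^*+6\zeta.
$$
Its mean squared prediction error is therefore at most $12\zeta$, and (1) follows. ∎

### B.2 Error on Critical Edges

Call an edge $(u,v)$ of the network *critical* for $(S,L)$ if
$$
u\notin\Phi_L(S)\qquad\text{and}\qquad v\notin\Phi_{L\setminus\{(u,v)\}}(S+u).
$$
This event is independent of whether $(u,v)$ is live. Let $\tau_{uv}$ be its probability.

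**Lemma 2.** *On the event of Lemma 1, every edge satisfies*
$$
\tau_{uv}\,(p_{uv}-\underline p_{uv})\le32n^3\Gamma\gamma^{-2}\sqrt\zeta=\varepsilon/n^3.
$$

*Proof.* Choose $w\in\mathcal C_v$ with $e^{-w_u}=1-\underline p_{uv}$. Define
$$
B_A=\Phi_L(S\cup A\cup\{v\}),\qquad \Delta=\max_{|A|\le2}\big|e^{-w(B_A)}-g_v(B_A)\big|.
$$
The set $S\cup A\cup\{v\}$ has the law of $S+v$ conditioned on containing $A$. For $|A|\le2$ that event has probability at least $\gamma^2$, and there are at most $n^2$ such sets $A$. So (1) gives
$$
\mathbb E\Delta\le4n^2\gamma^{-2}\sqrt\zeta.\tag{2}
$$

Let $B'=B_{\{u\}}\setminus\{u\}$ and $\theta=\mathbb I\{u\notin B_\emptyset\}\,g_v(B')$. We first show that $\tau_{uv}\le\mathbb E\theta$.

Condition on $S$ and on all edges that do not enter $v$. These determine every $B_A$. No in-neighbor of $v$ is reachable from $v$. Therefore $u\notin\Phi_L(S)$ is equivalent to $u\notin B_\emptyset$, and every in-neighbor of $v$ in $B'$ is reached from $S+u$ by a live path avoiding $v$. Criticality thus requires all edges from $B'$ to $v$ to be dead, which has conditional probability $g_v(B')$.

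By (2), it now suffices to prove the pointwise bound
$$
\theta\,(p_{uv}-\underline p_{uv})\le8n\Gamma\Delta.\tag{3}
$$
This is immediate if $\theta\le2\Delta$, so assume $\theta>2\Delta$. Then $u\notin B_\emptyset$, and $\delta_x=w_x+\ln(1-p_{xv})$ is finite for all $x\in B'$.

Let $W=B'\setminus B_\emptyset$, partially ordered by reachability in $L$, and put $D_a=\Phi_L(\{a\})\cap W$. Every $a\in W$ is reachable from $u$ and cannot reach $u$. Hence, for $A\subseteq W$,
$$
B_A=B_\emptyset\cup\bigcup_{a\in A}D_a\subseteq B'.
$$
If also $|A|\le2$, then $g_v(B_A)\ge\theta$ and $e^{-w(B_A)}\ge\theta/2$. Taking logarithms gives $|\delta(B_A)|\le2\Delta/\theta$. So for all $a,b\in W$,
$$
|\delta(D_a\cap D_b)|=\big|\delta(B_{\{a\}})+\delta(B_{\{b\}})-\delta(B_{\{a,b\}})-\delta(B_\emptyset)\big|\le8\Delta/\theta.
$$

Lemma 9 yields $|\delta_x|\le8\Gamma\Delta/\theta$ on $W$. Since $|W|\le n-2$, we obtain $|\delta(B')|\le(8n\Gamma-1)\Delta/\theta$. Therefore
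$$
\theta':=e^{-w(B')}=\theta e^{-\delta(B')}\ge\theta-(8n\Gamma-1)\Delta.
$$
Taking $A=\{u\}$ in the definition of $\Delta$ gives $\theta'(1-\underline p_{uv})\le\theta(1-p_{uv})+\Delta$. Thus
$$
\theta(p_{uv}-\underline p_{uv})\le(\theta-\theta')(1-\underline p_{uv})+\Delta\le8n\Gamma\Delta,
$$
which is (3). ∎

### B.3 From Edges to Spread

Let $\underline\sigma$ be the spread in the network $\underline p$, and let $\mu=\mathbb E_{S\sim\mathcal D}\,\sigma(S)$.

**Lemma 3.** *On the event of Lemma 1, every $T\subseteq V$ satisfies $\underline\sigma(T)\le\sigma(T)\le\underline\sigma(T)+\mu+\varepsilon$.*

*Proof.* Couple the live-edge graphs independently across edges so that $\underline L\subseteq L$. This gives the first inequality. By Lemma 2, some critical edge lies in $L\setminus\underline L$ with probability at most $\varepsilon/n$.

Suppose there is no such edge, and let $z\in\Phi_L(T)\setminus\Phi_L(S)$. Take a longest path in $L$ from $T$ to $z$. None of its nodes lies in $\Phi_L(S)$. If one of its edges $(u,v)$ were not critical, $L$ would contain a path of length at least two from $u$ to $v$. Inserting it would give a longer path, because $L$ is acyclic. So every edge of the path is critical and belongs to $\underline L$.

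Hence $\Phi_L(T)\subseteq\Phi_{\underline L}(T)\cup\Phi_L(S)$ with probability at least $1-\varepsilon/n$. Taking expected sizes proves the second inequality. ∎

*Proof of Theorem 1.* On the event of Lemma 1, the oracle guarantee and Lemma 3 give
$$
\sigma(T_1)\ge\underline\sigma(T_1)\ge\alpha\max_{|T|\le k}\underline\sigma(T)\ge\alpha(\mathrm{OPT}-\mu-\varepsilon)_+.
$$
Lemma 10 gives $\mathbb E\sigma(T_2)\ge\mu/(1+\beta)$. Put $\lambda=1/(1+\alpha(1+\beta))$, so that $(1-\lambda)/(1+\beta)=\alpha\lambda$. Then
$$
\mathbb E\sigma(\hat T)\ge\alpha\lambda\big[(1-\varepsilon)(\mathrm{OPT}-\mu-\varepsilon)_++\mu\big]\ge\alpha\lambda(1-\varepsilon)(\mathrm{OPT}-\varepsilon).
$$
The theorem follows because $\mathrm{OPT}\ge1$. ∎

## C. Proof for the Lower Bound Result

### C.1 Charged Graphs and Masks

In a directed acyclic graph, $\mathrm{anc}(y)$ is the set of nodes that can reach $y$, including $y$. Similarly, $\mathrm{desc}(A)$ is the set of nodes reachable from $A$, including $A$. A set is *ancestral* if it contains the ancestors of all its members. It is an *antichain* if no member can reach another.

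A *charged graph* consists of a directed acyclic graph $P$, real node weights $\delta_y$, and a finite list of *charges* $(U,c)$. In each charge, $U$ is an ancestral set and $c$ is a real weight. A charge stands for a node of weight $c$ that has yet to be placed beneath $U$. The *moment* of a set $A$ is
$$
M(A)=\sum_{y\in P}\delta_y\,\mathbb I\{A\subseteq\mathrm{anc}(y)\}+\sum_{(U,c)}c\,\mathbb I\{A\subseteq U\}.
$$
In particular, $M(A)=0$ if $A$ contains a node outside $P$.

**Definition.** A *mask of order $r$* is a charged graph whose node and charge weights lie in $[-1,1]$, and which satisfies
$$
M(\emptyset)=1,\qquad M(A)=0\quad\text{for }1\le|A|\le r.
$$
Its *size* is the number of nodes plus the number of charges. Its *error* is the largest absolute charge weight, or zero if there are no charges.

The core of the lower bound is that masks can have superpolynomially small error relative to their size.

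**Proposition 1.** *Let $r\ge0$ and $a\ge1$ be integers, and let $x\ge X_r(a):=(120\cdot18^r\,r!\,a)^{r+1}$ be real. There is a mask of order $r$ with size at most $2^x$ and error at most $2^{-ax}$.*

We build masks with two operations, substitution and compression.

### C.2 Substitution and Compression

To *substitute* a mask $Q$ for a charge $(U,c)$, proceed as follows.

1. Delete the charge and add a fresh copy of $Q$.
2. Add an edge from every node of $U$ to every node of the copy.
3. Multiply the node weights of the copy by $c$.
4. Replace each charge $(U',c')$ of the copy by $(U\cup U',cc')$.

No edge enters an old node. Hence the graph stays acyclic, old nodes keep their ancestors, and all charge sets are ancestral.

**Lemma 4 (Substitution).** *Let $r\ge1$, and let $M_Q$ be the moment function of $Q$.*

1. *If $Q$ has order $r$, substitution changes no moment $M(A)$ with $|A|\le r$.*
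2. *If $Q$ has order $r-1$, such a moment changes only when $A$ is an $r$-element antichain inside the new copy. The change is then $cM_Q(A)$.*

*Proof.* Identify $Q$ with its copy. A new node $y$ has ancestor set $U\cup\mathrm{anc}_Q(y)$. The change in $M(A)$ is therefore
$$
c\;\mathbb I\{A\setminus Q\subseteq U\}\,\big(M_Q(A\cap Q)-\mathbb I\{A\cap Q=\emptyset\}\big).
$$
The last factor vanishes whenever $|A\cap Q|$ is at most the order of $Q$. This proves part 1. In part 2, it leaves only the sets $A\subseteq Q$ with $|A|=r$.

If one member of such a set is an ancestor of another, deleting that ancestor does not change $M_Q(A)$, since all sets in the moment formula are ancestral. The remaining set has size $r-1\ge1$, so its moment is zero. ∎

**Lemma 5 (Compression).** *Let $r\ge1$ and $m\ge\max(r,3)$ be integers, and let $N=2^{m^2}$. Let $x_{i,j}$, for $i\in[N']$ and $j\in[r]$ with $N'\le N$, be distinct nodes that together form an antichain.*

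*There is a list of at most $2^{8rm}N$ charges, all with the same absolute weight, which is at most $1/N$, with the following property. For $|A|\le r$, its contribution to $M(A)$ is $1$ if $A=\{x_{i,1},\dots,x_{i,r}\}$ for some $i$, and $0$ otherwise.*

*Proof.* **Step 1: a progression-free set.** Let $d=m+3$. The squared norm takes at most $d4^m$ values on $\{0,\dots,2^m-1\}^d$. Some sphere therefore contains at least $2^{m(d-2)}/d=2^mN/(m+3)\ge N$ of these points. Choose distinct points $z_1,\dots,z_{N'}$ on it.

Choose a prime $\pi$ with $r2^m<\pi\le2r2^m$. In $\mathbb F_\pi^d$, define $y_{i,j}=z_i$ for $j<r$, and $y_{i,r}=-(r-1)z_i$. Then
$$
\sum_{j=1}^r y_{i_j,j}=0\quad\Longleftrightarrow\quad i_1=\dots=i_r.\tag{4}
$$
This is trivial for $r=1$. For $r\ge2$, each coordinate of the corresponding integer sum has absolute value below $\pi$, so the equation holds over the integers. It then says that $z_{i_r}$ is an average of points on its own sphere, and strict convexity forces all these points to coincide.

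**Step 2: the charges.** Let $U_0$ be the set of all proper ancestors of the nodes $x_{i,j}$. Because these nodes form an antichain, $U_0$ contains none of them, and its union with any subset of them is ancestral. For $\xi\in\mathbb F_\pi^d$ and $h\in\mathbb F_\pi^r$, put
$$
Y_j(\xi,h)=\{x_{i,j}:\langle\xi,y_{i,j}\rangle=h_j\}.
$$
For every $\xi$, every $b\in\{0,1\}$, every $h$ with $\sum_jh_j=b$, and every $J\subseteq[r]$, include the charge
$$
\Big(U_0\cup\bigcup_{j\in J}Y_j(\xi,h),\ \ (-1)^{b+r-|J|}\pi^{-d}\Big).
$$
The absolute weight is $\pi^{-d}\le1/N$. Using $2r\le2^r$ and $m\ge\max(r,3)$, the number of charges is
$$
2^{r+1}\pi^{d+r-1}\le(2\pi)^r\pi^d\le(4r)^r\,2^{rm}\,(2r)^{m+3}\,2^{3m}N\le2^{8rm}N.
$$

**Step 3: the moments.** Fix $A$ with $|A|\le r$, and fix $\xi,b,h$. If $A$ misses some $Y_j$, the terms for $J$ and $J\triangle\{j\}$ cancel. Otherwise $A$ has exactly one element in each of the $r$ disjoint sets $Y_j$, and only $J=[r]$ contributes.

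So the total contribution is zero unless $A=\{x_{i_1,1},\dots,x_{i_r,r}\}$. In that case, with $y=\sum_jy_{i_j,j}$, it equals
$$
\pi^{-d}\sum_\xi\big(\mathbb I\{\langle\xi,y\rangle=0\}-\mathbb I\{\langle\xi,y\rangle=1\}\big)=\mathbb I\{y=0\}.
$$
Equation (4) completes the proof. ∎

### C.3 Construction of Masks

**Lemma 6 (Raising the order).** *Let $r,m,N$ be as in Lemma 5, let $1\le s\le N$, and put $K=(2^{9m}s)^r$. Suppose a mask $Q$ of order $r-1$ has size at most $s$ and error at most $1/N$. Then for every integer $\rho\ge1$ there is a mask of order $r$ with size at most $2NK^\rho$ and error at most $(s/N)^\rho$.*

*Proof.* A *batch* is a list of at most $N$ charges with the same weight. Start with the empty graph and the single charge $(\emptyset,1)$. This is a mask of order $r$ with one batch. We describe how to process a batch $(U_1,c),\dots,(U_{N'},c)$ while preserving the moments of all sets of size at most $r$.

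**Substitute.** Substitute a copy $Q_i$ of $Q$ for each $(U_i,c)$. This adds at most $Ns$ nodes. Group the new charges by the charge of $Q$ that they come from. They form at most $s$ batches, with absolute weights at most $|c|/N$.

By Lemma 4, among sets of size at most $r$, only copies of $r$-element antichains $A\subseteq Q$ have changed moments. Each copy of $A$ has gained $cM_Q(A)$.

**Compress.** All the sets $U_i$ consist of nodes that existed before this batch was processed. So no path joins two different copies, and the $N'$ copies of an antichain $A$ together form an antichain.

For each $r$-element antichain $A\subseteq Q$, add the charges of Lemma 5 for its copies, with weights multiplied by $-cM_Q(A)$. This restores every changed moment and alters no other moment of a set of size at most $r$.

Since $|M_Q(A)|\le s$, the added charges have absolute weight at most $|c|s/N$. For each $A$ their weights take at most two values, so they form at most $2\cdot2^{8rm}$ batches. There are at most $s^r$ choices of $A$.

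**Iterate.** One batch has been replaced by at most $s+2s^r2^{8rm}\le K$ batches, each with absolute weight at most $|c|s/N$. In each round, process every batch that is present at the start of that round. All weights remain in $[-1,1]$.

After $\rho$ rounds there are at most $K^\rho$ batches, and the error is at most $(s/N)^\rho$. Since $K\ge2s$, the size is at most
$$
Ns\sum_{i<\rho}K^i+NK^\rho\le2NK^\rho.\qquad∎
$$

*Proof of Proposition 1.* We use induction on $r$. For $r=0$, take one node of weight $1$ and no charges.

For $r\ge1$, put
$$
x'=\frac{x}{36ra},\qquad s=2^{x'},\qquad m=\big\lfloor\sqrt{x/2}\big\rfloor,\qquad N=2^{m^2},\qquad\rho=6a.
$$
We have $x'\ge(120\cdot18^r\,r!\,a)^r=X_{r-1}(18ra)$. By induction, there is a mask of order $r-1$ with size at most $s$ and error at most $2^{-18rax'}=2^{-x/2}$.

Since $\sqrt x\ge120ra$, we have $m\ge\max(r,5)$, and hence $x/3\le m^2\le x/2$. So this mask has error at most $1/N$, and $s/N\le2^{-x/6}$.

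Lemma 6 now gives a mask of order $r$ with error at most $2^{-\rho x/6}=2^{-ax}$. The logarithm of its size is at most
$$
1+\frac x2+6ar(9m+x')=1+\frac{2x}3+54arm\le\frac{2x}3+40ar\sqrt x\le x.\qquad∎
$$

### C.4 The Hard Gadget

Fix $n$ and $C$ as in Theorem 2. Set
$$
r=2C,\qquad s=n^{1/(32r)},\qquad k=\lfloor s^4\rfloor,\qquad\nu=\lceil s\rceil.
$$
Because $C\le(\log\log n)^{1/3}$,
$$
\log X_r(64r^2)=O(r^2\log r)=o(\log\log n).
$$
For a large enough absolute $n_0$, we therefore have $\log s\ge X_r(64r^2)$, and in particular $s\ge4r^2\ge16$. Proposition 1 with $a=64r^2$ and $x=\log s$ gives a mask $Q$ of order $r$, with size at most $s$ and error at most $n^{-2r}$.

**Lemma 7.** *There is a directed acyclic graph $P$ with real node weights $\delta$, and a set $H$ of $k$ nodes without incoming edges, such that:*

1. *$\nu|P|\le n^{1/4}$;*
2. *$\delta_y=1/k$ for $y\in H$, and $\sum_{y\notin H}|\delta_y|\le s^{-2}$;*
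3. *$|\delta(\mathrm{desc}(A))|\le n^{-2r}$ for every $A\subseteq P$ with $|A|\le r$.*

*Proof.* Begin with a set $H$ of $k$ isolated nodes of weight $1/k$. Add a charge $(J,-c_J/k)$ for each nonzero coefficient $c_J$ of Lemma 11. Then $M(A)=0$ for $1\le|A|\le r$. Substitute $Q$ for each of these charges, and call the resulting graph $P$. By Lemma 4, we still have $M(A)=0$ for all $A\subseteq P$ with $1\le|A|\le r$. No edge enters $H$.

For part 1,
$$
\nu|P|\le2s\big(k+(k+1)^rs\big)\le2^{r+2}s^{4r+2}\le s^{8r}=n^{1/4}.
$$

For part 2, the original charges have total absolute weight at most $2r^2/k$. So the new nodes have total absolute weight at most $2r^2s/k\le4r^2/s^3\le s^{-2}$. In the same way, the remaining charges have total absolute weight at most $s^{-2}n^{-2r}$.

For part 3, inclusion–exclusion gives
$$
\delta(\mathrm{desc}(A))+\sum_{(U,c)}c\,\mathbb I\{A\cap U\ne\emptyset\}=\sum_{\emptyset\ne I\subseteq A}(-1)^{|I|+1}M(I)=0.
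$$
The bound on the remaining charges finishes the proof. ∎

From now on we discard the charges and use only $P$ and $\delta$.

### C.5 The Hard Networks

**Placement.** Place $\nu$ disjoint copies $P_1,\dots,P_\nu$ of $P$ in $V$. Let $Z$ be their union and let $H_j$ be the copy of $H$ in $P_j$. Both kinds of distribution in Theorem 2 satisfy $\mathbb E\binom{|S|}{r+1}\le n^{(r+1)/4}$. For a uniformly random placement, therefore,
$$
\Pr\big[|S\cap Z|>r\big]\le\mathbb E\binom{|S|}{r+1}\Big(\frac{|Z|}n\Big)^{r+1}\le n^{-(r+1)/2}.\tag{5}
$$
Fix a placement for which this probability, now over $S$ alone, is at most $n^{-(r+1)/2}$. Call the nodes outside $Z$ *targets*.

**Edge probabilities.** Write $\delta=\delta^+-\delta^-$ for the positive and negative parts. For $j\in\{0,1,\dots,\nu\}$, define a network $G_j$ as follows. All edges inside the copies have probability $1$. Each $y\in Z$ has an edge to every target, with probability $1-\exp(-w^{(j)}_y)$, where
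$$
w^{(j)}_y=\frac1n+\begin{cases}\delta_y^+&\text{if }j\ge1\text{ and }y\in P_j,\\ \delta_y^-&\text{otherwise.}\end{cases}
$$
These networks are acyclic and have the same edge set.

**Lemma 8.** *For $j\ge1$ and $t\le n^C$, the laws of the dataset under $G_j$ and $G_0$ have total variation distance at most $2n^{-1/2}$.*

*Proof.* Given $S$, the active part of $Z$ is $\mathrm{desc}(S\cap Z)$ in both networks, where descendants are taken within the copies. Under $G_j$, each unseeded target stays inactive independently with probability $\exp(-w^{(j)}(\mathrm{desc}(S\cap Z)))$.

The exponents under $G_j$ and $G_0$ differ by $\delta(\mathrm{desc}(S\cap P_j))$. If $|S\cap Z|\le r$, Lemma 7 bounds this difference by $n^{-2r}$. Coupling the targets one at a time and using (5), a single sample has total variation distance at most
$$
n^{-(r+1)/2}+n^{1-2r}\le2n^{-(r+1)/2}.
$$
Multiplying by $t\le n^{r/2}$ proves the claim. ∎

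*Proof of Theorem 2.* Let $\sigma_j$ be the spread in $G_j$, for $j\ge1$. Seeding $H_j$ activates each target with probability at least $1-1/e$. Hence, in $G_j$,
$$
\mathrm{OPT}\ge(1-1/e)(n-n^{1/4})\ge n/2.
$$

Now let $|T|\le k$. A node of $H_j$ is active only if it is seeded, and $\delta^-$ vanishes on $H$. By Lemma 7, the active nodes of $Z$ have total weight at most
$$
\frac{|T\cap H_j|}k+\frac\nu{s^2}+\frac{|Z|}n.
$$
This also bounds the activation probability of each unseeded target. Counting $Z$ and $T$ separately, we obtain
$$
\sigma_j(T)\le n\Big(\frac{|T\cap H_j|}k+\frac2s+3n^{-3/4}\Big).\tag{6}
$$

Run the algorithm on $G_0$. The sets $H_j$ are disjoint, so some $j\ge1$ satisfies $\mathbb E_{G_0}|\hat T\cap H_j|/k\le1/\nu\le1/s$. By Lemma 8,
$$
\mathbb E_{G_j}|\hat T\cap H_j|/k\le1/s+2n^{-1/2}.
$$
Substituting into (6) gives
$$
\mathbb E_{G_j}\sigma_j(\hat T)\le n\Big(\frac3s+5n^{-1/2}\Big)\le\frac{4n}s\le8\,n^{-1/(64C)}\,\mathrm{OPT}.\qquad∎
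$$

## D. Auxiliary Lemmas

**Lemma 9 (Growth on a partial order).** *Let $W$ be a partially ordered set with at most $n$ elements, where $n\ge2$, and let $D_a=\{x:x\le a\}$. Suppose $\delta\in\mathbb R^W$ satisfies $|\delta(D_a\cap D_b)|\le\eta$ for all $a,b\in W$. Then $\max_x|\delta_x|\le\Gamma\eta$, where $\Gamma=n^{4\log n+4}$.*

*Proof.* By scaling, assume $\eta=1$. The case $\eta=0$ follows by taking a limit. For $R\ge1$, let $W_R=\{x:|\delta_x|>R\}$, and suppose $j=|W_R|\ge1$.

Let $F$ be the $W_R\times W_R$ matrix with $F_{ax}=\mathbb I\{x\le a\}$. In a linear extension of the order, $F$ is triangular with unit diagonal. Thus $E=F\,\mathrm{diag}(\delta_x:x\in W_R)\,F^\top$ has determinant $\prod_{x\in W_R}\delta_x$.

The entries of $E$ are $E_{ab}=\delta(D_a\cap D_b\cap W_R)$, so $|E_{ab}|\le1+(n-1)R\le nR$. Hence
$$
R^j\,n^{4|W_{n^4R}|}\le|\det E|\le j!\,(nR)^j\le(n^2R)^j.
$$
It follows that $|W_{n^4R}|\le|W_R|/2$. Starting from $R=1$, the set is empty after $\lfloor\log n\rfloor+1$ such steps. ∎

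The next lemma is a case of the contention resolution argument of Chekuri et al. (2014).

**Lemma 10 (Subsampling a seed set).** *Under Conditions 1 and 2, let $S\sim\mathcal D$, and let $T$ be a uniform subset of $S$ of size $\min(k,|S|)$. Then $\mathbb E\sigma(T)\ge\mathbb E\sigma(S)/(1+\beta)$.*

*Proof.* Order $V$ arbitrarily. Let $\partial_u(S)$ be the marginal gain of adding $u$ to the members of $S$ that precede it. Submodularity gives $\sigma(T)\ge\sum_{u\in T}\partial_u(S)$.

Given $S\ni u$, the node $u$ is retained with probability at least $k/(k+|S\setminus\{u\}|)$. This quantity and $\partial_u(S)$ are both nonnegative, nonincreasing functions of $S\setminus\{u\}$. By Harris's inequality, two nonincreasing functions of independent bits are nonnegatively correlated. Together with Jensen's inequality, this gives
$$
\mathbb E\sigma(T)\ge\sum_uq_u\,\mathbb E[\partial_u(S)]\,\frac k{k+\beta k}=\frac{\mathbb E\sigma(S)}{1+\beta}.\qquad∎
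$$

The last lemma is a form of the approximate inclusion–exclusion bound of Linial and Nisan (1990).

**Lemma 11 (Matching small moments).** *For integers $k,r\ge1$, there are reals $(c_J)_{J\subseteq[k]}$, at most $(k+1)^r$ of them nonzero, such that*
$$
\sum_J|c_J|\le2r^2\qquad\text{and}\qquad\sum_{J\supseteq I}c_J=\mathbb I\{|I|=1\}\quad\text{for all }|I|\le r.
$$

*Proof.* Markov's polynomial inequality states that $|f'(0)|\le2r^2\max_{[0,1]}|f|$ for every polynomial $f$ of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,1]$, of total variation at most $2r^2$, with $\int\theta^j\,d\omega=\mathbb I\{j=1\}$ for $0\le j\le r$.

The numbers $c_J=\int\theta^{|J|}(1-\theta)^{k-|J|}\,d\omega$ satisfy both displayed conditions. Now minimize $\sum_J|c_J|$ subject to the linear equations, of which there are at most $(k+1)^r$. A basic optimal solution has at most that many nonzero entries. ∎
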